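\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\mc}{\mathcal}
\newcommand{\mbf}{\mathbf}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\h}{\mathsf{H}}

\begin{document}
\title{Common Randomness Generation over MIMO Gaussian Channels:
A Short Proof of the Capacity Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the CR Capacity Formula}
\institute{}
\maketitle

\begin{abstract}
Two terminals observe the two components of a finite i.i.d.\ source and want
to agree on a random variable of large entropy, called common randomness (CR).
They have no other randomness. For each source symbol, the first terminal may
use a Gaussian channel once, with a fixed, known channel matrix and a bound on
the expected power of each input symbol. Ezzine, Labidi, Deppe and Boche gave a
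single-letter formula for the CR capacity of this model, building on the
typical-sequence analysis of Ahlswede and Csisz\'ar. We give a short proof of
the formula that covers single and multiple antennas at once. The CR is the
index at which a rejection sampler stops, and the message is this index modulo
$M$. One data processing step bounds the entropy, and one union bound controls
the error. The only coding theorem used is the classical one for the Gaussian
channel.
\end{abstract}

\section{Introduction}

Common randomness (CR) is a random variable that two separated terminals both
know, up to a small probability of disagreement. It lets them run randomized
protocols in step. It is a basic resource for secret key agreement and for
identification via channels \cite{AD}; see the surveys \cite{STW,survey}.

Ahlswede and Csisz\'ar \cite{AC} determined how much CR can be extracted from
a finite correlated source with one-way communication over a noiseless link or
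a discrete memoryless channel. Ezzine, Labidi, Deppe and Boche
\cite[Propositions 1 and 2]{ELDB} extended the formula to single-input
single-output (SISO) and multiple-input multiple-output (MIMO) Gaussian
channels. Arbitrary point-to-point channels were treated later in \cite{EWDB}.

The difficult half of these results is the direct part. The scheme of
\cite{AC} quantizes the source with a binned codebook of typical sequences. One
has to show that a suitable codeword exists, that it is also typical with the
receiver's observation, that no competitor in its bin is, and that the chosen
codeword has large entropy. Both \cite{ELDB} and \cite{EWDB} quote the main
estimate from \cite{AC}. For the related problem of secret key generation there
are also one-shot methods. They rest on a stochastic likelihood encoder and the
soft covering lemma \cite{LCV}, or on the Poisson matching lemma \cite{LA,HSK}.

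The contribution of this paper is a proof of the SISO and MIMO formulas of
\cite{ELDB}, in their full generality, that needs none of these tools. The
sender runs a rejection sampler, keeps the stopping index $K$ as the CR, and
transmits $K\bmod M$. Since rejection sampling is exact, the accepted sample has
precisely the desired joint law with both source components. So nothing has to
be covered or approximated, and the entropy bound takes one line. Since the
receiver also stops at its first candidate, only indices below $K$ can mislead
it, and a single series bounds that risk. Besides the Gaussian channel coding
theorem, we use the weak law of large numbers, the standard information
inequalities, the spectral theorem, and the compactness of the convex hull of a
compact set in $\mathbb{R}^d$. We also verify the symbol-wise power constraint
and treat channels of capacity zero. The application to secure identification
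in \cite{ELDB} is not considered.

The closest earlier argument is the sampling protocol of Braverman and Rao
\cite[Theorem 4.1]{BR}, a relative of correlated sampling \cite{Hol}. The
sender's sampler and the receiver's enlarged acceptance region below are theirs.
Their protocol uses public coins, random hash functions, a block index and
feedback. Here a single residue is the whole message, and the coins are fixed in
advance. Rejection sampling has also been combined with hashing for Wyner--Ziv
coding \cite{PK}. Our entropy bound is the usual \emph{converse} for channel
simulation (cf.\ \cite{HJMR}), put to work in a direct proof. The remaining
ingredients are classical. The converse uses the auxiliary variable familiar
from source coding with side information \cite{AK}, the convex hull description
follows \cite{WW}, the zero-capacity case uses the common part of \cite{GK}, and
the power equalization is a special case of the Schur--Horn theorem \cite{Horn}.

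Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:cap} states the
capacity formula and gives the direct and converse proofs.
Section~\ref{sec:concl} concludes. Two short auxiliary lemmas are proved in the
appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Entropy, mutual information and relative entropy are written $H$, $I$ and $D$,
with logarithms to base 2. We write $U-X-Y$ for a Markov chain, $X^i$ for
$(X_1,\dots,X_i)$, and $\mbf A^\h$ for the conjugate transpose of $\mbf A$. The
norm $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for
matrices. A sequence of $n$ vectors is identified with the matrix that has them
as columns. Symbols of probability zero are removed from all finite alphabets.

\subsection{Gaussian Channel Model}
Fix a matrix $\mbf H\in\mathbb{C}^{N_R\times N_T}$, a noise variance
$\sigma^2>0$ and a power $P\ge0$, all known to both terminals. The channel is
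\[
  Z_i=\mbf H T_i+\xi_i,\qquad i=1,\dots,n,
\]
where the $\xi_i\sim\mc N_{\mathbb C}(0,\sigma^2\mbf I_{N_R})$ are i.i.d.\ and
independent of the source and the input. The input must satisfy
\begin{equation}\label{eq:power}
  \E\|T_i\|^2\le P\qquad\text{for every } i=1,\dots,n.
\end{equation}
The SISO channel is the case $N_T=N_R=1$, $\mbf H=1$. The channel capacity is
\[
  C=\max_{P_T:\ \E\|T\|^2\le P} I(T;Z).
\]
We use the channel coding theorem in the following form.

\begin{theorem}[{\cite{Tel}, \cite[Section 9.1]{EK}}]\label{thm:code}
Let $0<R<C$ and $\eta>0$, and put $M=\lceil 2^{nR}\rceil$. For all sufficiently
large $n$ there are codewords $t(0),\dots,t(M-1)\in\mathbb{C}^{N_T\times n}$
with $\|t(m)\|^2\le nP$, and a decoder whose error probability is at most $\eta$
for every message $m$.
\end{theorem}

Such a code limits the energy of a whole block, whereas \eqref{eq:power}
concerns each time instant. A rotation in time closes this gap.

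\begin{lemma}\label{lem:power}
Let $\mbf T$ be a random $N_T\times n$ complex matrix with
$\E\|\mbf T\|^2\le nP$. There is a deterministic unitary $n\times n$ matrix
$\mbf Q$ such that the columns of $\mbf T\mbf Q$ satisfy \eqref{eq:power}.
\end{lemma}

The proof is in Appendix~\ref{app:power}.

\subsection{Common Randomness Generation}
Let $(X_i,Y_i)$, $i\ge1$, be i.i.d.\ with law $P_{XY}$ on a finite set
$\mc X\times\mc Y$. Terminal $A$ sees $X^n$ and Terminal $B$ sees $Y^n$. A
\emph{protocol} of block-length $n$ consists of deterministic maps
$\Phi,\Lambda,\Psi$. Terminal $A$ computes $K=\Phi(X^n)$ and sends
$T^n=\Lambda(X^n)$, which must obey \eqref{eq:power}. Terminal $B$ computes
$L=\Psi(Y^n,Z^n)$, with values in the alphabet of $K$.

\begin{definition}
A number $s$ is an \emph{achievable CR rate} if, for all $\alpha,\delta>0$ and
all sufficiently large $n$, some protocol of block-length $n$ satisfies
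\begin{equation}\label{eq:ach}
  \Prob[K\ne L]\le\alpha\qquad\text{and}\qquad \tfrac1n H(K)>s-\delta .
\end{equation}
The \emph{CR capacity} $C_{CR}$ is the largest achievable CR rate.
\end{definition}

Because of the slack $\delta$, a limit of achievable rates is achievable.

\section{Common Randomness Capacity}\label{sec:cap}

\begin{proposition}[{\cite[Propositions 1 and 2]{ELDB}}]\label{prop:main}
For every finite source $P_{XY}$ and every SISO or MIMO Gaussian channel as in
Section~\ref{sec:prelim},
\begin{equation}\label{eq:main}
  C_{CR}=\max_{\substack{U:\ U-X-Y\\ I(U;X)-I(U;Y)\le C}} I(U;X),
\end{equation}
where $U$ ranges over random variables with finitely many values.
\end{proposition}

Both halves of the proof refer to the set
\[
  \mc R=\bigl\{\bigl(I(U;X)-I(U;Y),\ I(U;X)\bigr):\
  U \text{ finite-valued},\ U-X-Y\bigr\}.
\]

\begin{lemma}\label{lem:region}
The set $\mc R$ is compact and convex, and it contains $(0,0)$.
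\end{lemma}

The proof is in Appendix~\ref{app:region}. It follows that the maximum in
\eqref{eq:main} exists. It equals $\max\{s:(r,s)\in\mc R,\ r\le C\}$.

\subsection{Direct Proof}

For a chain $U-X-Y$ write $p_x=P_{U|X}(\cdot|x)$ and $q_y=P_{U|Y}(\cdot|y)$.
The core of the proof is a statement about a single source sample and a
noiseless message with $M$ values.

\begin{lemma}\label{lem:main}
Let $U-X-Y$ be finite-valued, let $M\ge1$ be an integer and $\gamma>0$, and
suppose that
\[
  \varepsilon:=\Prob\bigl[p_X(U)>\gamma\,q_Y(U)\bigr]+\frac{\gamma}{M}<1 .
\]
Then there are deterministic maps $\varphi,\psi$ with values in the positive
integers such that $K=\varphi(X)$ and $L=\psi(Y,K\bmod M)$ satisfy
\[
  \Prob[K\ne L]\le\sqrt\varepsilon,\qquad
  H(K)\ge I(U;X)-\sqrt\varepsilon\,\log|\mc X| .
\]
\end{lemma}

\begin{proof}
Let $\mc U$ be the alphabet of $U$ and $\theta=1/|\mc U|$. Let
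$\Omega=(W_j,V_j)_{j\ge1}$ be i.i.d.\ uniform points of $\mc U\times[0,1]$,
independent of $(X,Y)$. Define
\begin{align*}
  K&=\min\{j:\ V_j<p_X(W_j)\},\\
  L&=\min\{j:\ V_j<\gamma\,q_Y(W_j),\ \ j\equiv K \!\!\pmod M\}.
\end{align*}
We call the two inequalities $A$'s test and $B$'s test. Given $(X,Y)=(x,y)$, a
point passes $A$'s test and has first coordinate $u$ with probability
$\theta p_x(u)$. So it passes $A$'s test with probability $\theta$. Likewise it
passes $B$'s test with a positive probability that is at most $\gamma\theta$.
Hence, for almost every value $\omega$ of $\Omega$, the two rules define maps
$\varphi_\omega(x)$ and $\psi_\omega(y,m)$ for all $x$, $y$ and residues $m$.
Moreover,
\[
  \Prob[W_K=u\mid X=x,Y=y]=\sum_{k\ge1}(1-\theta)^{k-1}\theta\,p_x(u)=p_x(u).
\]
Since $U-X-Y$, this says that
\begin{equation}\label{eq:exact}
  (W_K,X,Y)\ \text{has the same law as}\ (U,X,Y).
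\end{equation}

\emph{Entropy.} We have
\begin{equation}\label{eq:entropy}
  I(U;X)\overset{(a)}{=}I(W_K;X)\overset{(b)}{\le}I(K,\Omega;X)
  \overset{(c)}{=}H(K|\Omega).
\end{equation}
Here $(a)$ is \eqref{eq:exact}, and $(b)$ holds because $(K,\Omega)$ determines
$W_K$. Step $(c)$ holds because $\Omega$ is independent of $X$ and
$(X,\Omega)$ determines $K$.

\emph{Error.} If $L\ne K$, then either point $K$ fails $B$'s test, or some point
$j<K$ with $j\equiv K\pmod M$ passes it. The first event forces
$\gamma q_Y(W_K)\le V_K<p_X(W_K)$. By \eqref{eq:exact}, its probability is at
most $\Prob[p_X(U)>\gamma q_Y(U)]$.

For the second event, condition on $(X,Y)$ and fix $j<k$. If $K=k$ and point $j$
passes $B$'s test, then three independent events occur: point $k$ passes $A$'s
test, point $j$ passes $B$'s test, and the other $k-2$ points before $k$ fail
$A$'s test. At most $(k-1)/M$ indices $j<k$ are congruent to $k$. So the second
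event has probability at most
\[
  \sum_{k\ge2}\frac{k-1}{M}\cdot\theta\cdot\gamma\theta\cdot(1-\theta)^{k-2}
  =\frac{\gamma}{M}.
\]
Thus $\Prob[K\ne L]\le\varepsilon$.

\emph{Fixing the points.} Let $e(\omega)$ be the error probability of the maps
$\varphi_\omega,\psi_\omega$, and let $h(\omega)=H(\varphi_\omega(X))$. We have
shown that $\E\,e(\Omega)\le\varepsilon$ and $\E\,h(\Omega)\ge I(U;X)$. By
Markov's inequality, the set $\mc G=\{\omega:e(\omega)\le\sqrt\varepsilon\}$ has
probability at least $1-\sqrt\varepsilon>0$. The value $h(\omega)$ lies in
$[0,\log|\mc X|]$ and depends only on the partition of $\mc X$ induced by
$\varphi_\omega$. So $h$ has a maximum on $\mc G$, and
\[
  I(U;X)\le\E\,h(\Omega)\le\max_{\omega\in\mc G}h(\omega)
  +\sqrt\varepsilon\,\log|\mc X| .
\]
Take $\varphi=\varphi_\omega$ and $\psi=\psi_\omega$ for a maximizing
$\omega\in\mc G$. \qed
\end{proof}

Now let $(r,s)\in\mc R$ with $r\le C$, and let $U$ realize this point. We show
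that $s=I(U;X)$ is achievable. Note that
\begin{equation}\label{eq:mean}
  r=H(U|Y)-H(U|X)=\E\log\frac{p_X(U)}{q_Y(U)}=\E\,D(p_X\|q_Y)\ge0 .
\end{equation}

\subsubsection{The Case $r<C$.}
Choose $r<R'<R<C$. Apply Lemma~\ref{lem:main} to $n$ i.i.d.\ copies
$(U^n,X^n,Y^n)$ of $(U,X,Y)$, with $\gamma=2^{nR'}$ and
$M=\lceil2^{nR}\rceil$. By \eqref{eq:mean} and the weak law of large numbers,
\[
  \varepsilon_n=\Prob\Bigl[\frac1n\sum_{i=1}^n
  \log\frac{p_{X_i}(U_i)}{q_{Y_i}(U_i)}>R'\Bigr]+\frac{2^{nR'}}{M}
  \longrightarrow0 .
\]
For large $n$ the lemma therefore gives maps $\varphi,\psi$, and
$K=\varphi(X^n)$ satisfies
\[
  \tfrac1nH(K)\ge s-\sqrt{\varepsilon_n}\,\log|\mc X| .
\]

Take the code of Theorem~\ref{thm:code} with $\eta=\alpha/2$. Put
$\mbf T=t(K\bmod M)$, and let $\mbf Q$ be given by Lemma~\ref{lem:power}.
Terminal $A$ sends $\mbf T\mbf Q$, which obeys \eqref{eq:power}. Terminal $B$
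forms
\[
  Z^n\mbf Q^\h=\mbf H\mbf T+\xi^n\mbf Q^\h .
\]
The entries of $\xi^n$ are i.i.d.\ circularly symmetric Gaussian, so
$\xi^n\mbf Q^\h$ has the same law as $\xi^n$. The channel decoder thus returns
$\hat m=K\bmod M$ with probability at least $1-\alpha/2$. Terminal $B$ outputs
$L=\psi(Y^n,\hat m)$. If this value is outside the range of $\varphi$, it is
replaced by a fixed element of that range, which creates no new error. Then
$\Prob[K\ne L]\le\sqrt{\varepsilon_n}+\alpha/2$, and \eqref{eq:ach} holds for
all large $n$.

\subsubsection{The Case $r=C>0$.}
For $0<\lambda<1$, Lemma~\ref{lem:region} gives
$(\lambda r,\lambda s)\in\mc R$, and $\lambda r<C$. So $\lambda s$ is achievable
by the first case. Let $\lambda\to1$.

\subsubsection{The Case $r=C=0$.}
By \eqref{eq:mean}, $p_X=q_Y$ almost surely. Terminal $A$ sends zeros. The
terminals output the lists of distributions $K=(p_{X_1},\dots,p_{X_n})$ and
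$L=(q_{Y_1},\dots,q_{Y_n})$, which agree almost surely. Regard $K_1=p_{X_1}$ as
a finite-valued random variable. Then $U_1-K_1-X_1$, so
$H(K)=nH(K_1)\ge nI(U;X)$. The direct part is proved. \qed

\subsection{Converse Proof}

Let $s$ be achievable, and take a protocol that satisfies \eqref{eq:ach}. First,
\begin{align}
  H(K|Y^n)&=H(K|Y^n,Z^n)+I(K;Z^n|Y^n)\notag\\
  &\overset{(a)}{\le}H(K|L)+I(T^n;Z^n)
  \overset{(b)}{\le}1+\alpha n\log|\mc X|+nC. \label{eq:fano}
\end{align}
Step $(a)$ uses $L=\Psi(Y^n,Z^n)$ and the chain $(K,Y^n)-T^n-Z^n$. Step $(b)$
uses Fano's inequality, as $K$ takes at most $|\mc X|^n$ values. It also uses
$I(T^n;Z^n)\le\sum_iI(T_i;Z_i)\le nC$, which holds by memorylessness and
\eqref{eq:power}.

Next put $U_i=(K,X^{i-1})$. This is a function of $X^n$, so $U_i-X_i-Y_i$. The
chain rule and the independence of the source pairs give
\begin{align*}
  H(K)&=I(K;X^n)=\sum_{i=1}^nI(U_i;X_i),\\
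  I(K;Y^n)&=\sum_{i=1}^nI(K,Y^{i-1};Y_i)\le\sum_{i=1}^nI(U_i;Y_i).
\end{align*}
The inequality holds because, given $X^{i-1}$, the vector $Y^{i-1}$ is
independent of $(K,Y_i)$, and so $Y^{i-1}-U_i-Y_i$. By convexity, the point
\[
  (\bar r,\bar s)=\frac1n\sum_{i=1}^n
  \bigl(I(U_i;X_i)-I(U_i;Y_i),\ I(U_i;X_i)\bigr)
\]
belongs to $\mc R$. By \eqref{eq:ach} and \eqref{eq:fano}, it satisfies
\[
  \bar s=\tfrac1nH(K)>s-\delta,\qquad
  \bar r\le\tfrac1nH(K|Y^n)\le C+\tfrac1n+\alpha\log|\mc X| .
\]
Let $\alpha,\delta\to0$ and $n\to\infty$. Since $\mc R$ is compact, these points
have a limit point $(r^*,s^*)\in\mc R$, and $r^*\le C$, $s^*\ge s$. So $s$ is at
most the right-hand side of \eqref{eq:main}. This finishes the proof of
Proposition~\ref{prop:main}. \qed

\begin{remark}
The code in Theorem~\ref{thm:code} may be built from the singular value
decomposition of $\mbf H$ and waterfilling \cite{Tel}. This processing,
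together with the rotation $\mbf Q$, therefore attains the CR capacity, in
agreement with \cite{ELDB}. What is split among the sub-channels is the
message. The MIMO argument of \cite{ELDB} instead bounds $C_{CR}$ from below by
the sum of the CR capacities of the sub-channels. That step is not valid in
general, because the sub-channels share one source: if $X=Y$, then $C_{CR}$ and
every term of the sum equal $H(X)$. The proof above does not use it.
\end{remark}

\section{Conclusions}\label{sec:concl}

We gave one proof of the CR capacity formula for finite i.i.d.\ sources with
one-way communication over SISO and MIMO Gaussian channels. The source coding
part consists of Lemma~\ref{lem:main} and the weak law of large numbers. The
argument is this short partly because the CR capacity asks only for large
entropy, which \eqref{eq:entropy} supplies directly. Near-uniformity and secrecy
of $K$ are further requirements, and we have not addressed them. It would be
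interesting to know whether the same construction gives equally short proofs
under those requirements, or for interactive protocols.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:power}}\label{app:power}
The matrix $\mbf G=\E[\mbf T^\h\mbf T]$ is Hermitian and has trace at most $nP$.
Write $\mbf G=\mbf V\mbf D\mbf V^\h$ with $\mbf V$ unitary and $\mbf D$
diagonal. Let $\mbf F$ be the unitary $n\times n$ discrete Fourier matrix, whose
entries all have modulus $n^{-1/2}$. Put $\mbf Q=\mbf V\mbf F$. The $i$-th
column of $\mbf T\mbf Q$ has expected squared norm
\[
  (\mbf Q^\h\mbf G\mbf Q)_{ii}=(\mbf F^\h\mbf D\mbf F)_{ii}
  =\sum_{k=1}^n|F_{ki}|^2D_{kk}=\frac{\operatorname{tr}\mbf G}{n}\le P,
\]
as required. \qed

\subsection{Proof of Lemma~\ref{lem:region}}\label{app:region}
For a distribution $\pi$ on $\mc X$, let
$\pi'(y)=\sum_x\pi(x)P_{Y|X}(y|x)$, and put $f(\pi)=H(X)-H(\pi)$ and
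$g(\pi)=H(Y)-H(\pi')$. The set $\mc S$ of all points
$(\pi,\,f(\pi)-g(\pi),\,f(\pi))$ is a continuous image of the probability
simplex, so it is compact. By Carath\'eodory's theorem, its convex hull is
compact too \cite[Theorem 17.2]{Roc}.

Choosing a finite-valued $U$ with $U-X-Y$ is the same as choosing a finite
convex decomposition $P_X=\sum_uP_U(u)\pi_u$. The correspondence is
$P_{UXY}(u,x,y)=P_U(u)\pi_u(x)P_{Y|X}(y|x)$, and under it
\[
  I(U;X)=\sum_uP_U(u)f(\pi_u),\qquad I(U;Y)=\sum_uP_U(u)g(\pi_u).
\]
Hence $\mc R=\{(r,s):(P_X,r,s)\in\operatorname{conv}\mc S\}$. This is a slice of
a compact convex set, so it is compact and convex. A constant $U$ gives the
point $(0,0)$. \qed

\end{document}
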